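# CONNECTIONIST ALGORITHMS WITH SUBANALYTIC ERROR FUNCTIONS: LOCAL CONVERGENCE WITHOUT HOMOGENEITY AND A GLOBAL CRITERION FOR SMALL LEARNING RATES

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyland proved that the weight update of the Adaptive Neural Control (ANC) architecture attains its error target if the error is bounded by a homogeneous function of degree $M$ and the learning rate constant satisfies $\alpha<2M$. We remove the homogeneity condition for locally Lipschitz subanalytic errors, which include those of feedforward networks with tanh or ReLU neurons.

For finitely many such errors, presented in any order, the weights converge from every starting point sufficiently close to a common solution. No convexity, growth or rank condition is needed. The admissible range is $0<\alpha<2$ in general and $0<\alpha<4$ for squared errors with target zero, and both ranges are sharp. For a single coercive $C^1$ subanalytic error with an attainable target, convergence from any bounded set holds for all sufficiently small $\alpha$ if and only if no critical point lies above the target. The size of the neighborhood and the threshold on $\alpha$ in the global result are not explicit.

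## 1. Introduction

The ANC architecture of Hyland [1] sets its adaptive speed proportional to the excess error divided by the squared norm of the gradient. The main result of [1], its Theorem 3, guarantees convergence when the negative gradient always points sufficiently toward a unique minimizer. Hyland notes that this hypothesis is very restrictive. Indeed, it can fail in every neighborhood of the minimizer of a polynomial with only one critical point. This paper proves convergence for the same update, with a constant learning rate, without that hypothesis.

We first review the related work. The update is the relaxed step of Polyak [2], and Hyland's hypothesis is now called quasar-convexity. Rates under convexity or its star-shaped relaxations are given by Gower, Sebbouh and Loizou [3], Orabona and D'Orazio [4], and He et al. [5]. Outside these classes, the local results known to us assume that the error grows at a prescribed rate away from the solutions. Davis et al. [6] assume sharp growth and weak convexity. Charisopoulos and Davis [7], whose result is the closest to ours, keep sharp growth and replace weak convexity by a semismoothness condition. Caporali, Altschuler and Hanin [8] study a damped Polyak rule for locally quadratic losses. Fourth-order growth is treated in [9, 10] by an algorithm that mixes Polyak steps with short gradient steps.

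For general analytic functions, the convergence theory based on the Łojasiewicz inequality [11] requires each step to decrease the error. A Polyak step can multiply the error by an arbitrarily large factor, however small $\alpha$ is (Section 4). Lai and Song [12] handle nonmonotone subgradient sequences by means of Lipschitz stratifications, but their convergence theorem uses step sizes of order $1/n$.

When the errors are distances to sets, the update is the method of successive projections. For two semialgebraic sets, Drusvyatskiy, Ioffe and Lewis [13] show that nearby iterates approach the intersection. Noll and Rondepierre [14] obtain convergence for two subanalytic sets under an additional Hölder regularity condition. Our theorem gives local convergence for any finite number of closed subanalytic sets, in any order.

The new ingredient is a Lyapunov function that behaves like $\frac12r^2\log(1/r)$ at distance $r$ from a solution. It satisfies an approximate Euler identity in which the logarithm of the error replaces the degree of homogeneity. Approximate Euler identities along valleys appear in the work of Kurdyka, Mostowski and Parusiński [15] on gradient flows. Our construction uses the Lipschitz stratifications of Mostowski and Parusiński [16, 17] and resolution of singularities [18]. It also borrows the device of extending a function by an infimum of upper Taylor bounds, as in [19].

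The next section describes the update and states the properties of the Lyapunov function.

## 2. Description of the Update and the Error Functions

Let $W\in\mathbf R^d$ be the vector of adjustable weights. We assume that the error function at time $n$ is one of finitely many functions $J_1,\dots,J_N$, selected by an arbitrary index $i(n)$. This covers a fixed error function and a finite training set presented in any order. It also covers a feedforward network identifying a finite-memory system from a periodic or binary stimulus.

We call a function on $\mathbf R^d$ *tame* if it is locally Lipschitz and its graph is subanalytic [18]. Real analytic functions and locally Lipschitz semialgebraic functions are tame. The class is closed under sums, products, maxima and composition. Hence the squared output error of a feedforward network is tame if its activation functions are analytic, or continuous and piecewise polynomial. Throughout Sections 2 and 3, the $J_i$ are tame.

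Let $J^*$ be the desired error level, and define

$$f_i=\max(J_i-J^*,0).\tag{1}$$

The ANC update is

$$W(n+1)=W(n)-\alpha\,\frac{f_{i(n)}(W(n))}{\|\zeta(n)\|^2}\,\zeta(n),\qquad \zeta(n)\in\partial J_{i(n)}(W(n)).\tag{2}$$

Here $\partial$ is the Clarke subdifferential, which consists of the gradient for a $C^1$ function. The weights do not move if $\zeta(n)=0$. Given a reference point $W_0$, write

$$r_n=\|W(n)-W_0\|,\qquad s_n=\|W(n+1)-W(n)\|.$$

The hypothesis of [1] is that the error has a unique minimizer $W_0$, with $J(W_0)\le J^*$, and that

$$(W-W_0)^T\nabla J(W)\ge M\,\big(J(W)-J(W_0)\big).\tag{3}$$

Expanding $r_{n+1}^2$ then gives the inequality behind the convergence proof in [1]:

$$r_n^2+\frac{2M-\alpha}{\alpha}\sum_{k<n}s_k^2\le r_0^2.\tag{4}$$

We do not assume (3). We call $W_0$ a *solution* if $f_i(W_0)=0$ for all $i$. For $M\ge1$, we say that a solution has *order $M$* if every $f_i^{1/M}$ is Lipschitz near it. Two cases are automatic:

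- Every solution has order 1.
- If $J^*=0$ and $J_i=\frac12\|\epsilon_i\|^2$ with locally Lipschitz output errors $\epsilon_i$, every solution has order 2.

Order $M$ places no lower bound on the growth of the error, and solutions need not be isolated.

Put $\ell(t)=\log(1/t)$, with products such as $t\,\ell(t)$ taken to be zero at $t=0$. The following result is our substitute for (3).

**Theorem 1**

Let $f_1,\dots,f_N$ be nonnegative tame functions, and let $B$ be the closed unit ball about a point $W_0$. There are a function $V:B\to\mathbf R$, a map $w:B\to\mathbf R^d$ and a constant $C$ with the following properties. For $W$ and $W+h$ in $B$, with $r=\|W-W_0\|$,

$$\big|V(W)-\tfrac12r^2\ell(r)\big|\le Cr^2,\qquad \|w(W)-\ell(r)(W-W_0)\|\le Cr,\tag{5}$$

$$V(W+h)\le V(W)+w(W)^Th+\tfrac12\|h\|^2\ell(\|h\|)+C\|h\|^2.\tag{6}$$

Moreover, whenever $f=f_i(W)>0$ and $\zeta\in\partial f_i(W)$,

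$$\big|w(W)^T\zeta-f\,\ell(f)\big|\le Cf.\tag{7}$$

Proof: Appendices A and B.

The same $V$ serves all the $f_i$. This is why the order of presentation will not matter.

## 3. Convergence Properties

In Lemma 1 and Theorems 2 and 3, we fix a solution $W_0$ of order $M$ and a number $0<\bar\alpha<2M$, and we assume $0<\alpha\le\bar\alpha$. Let $L>0$ be a common Lipschitz constant of the $f_i^{1/M}$ near $W_0$. The constants below may depend on the $f_i$, $W_0$, $M$ and $\bar\alpha$. They do not depend on $\alpha$, the indices $i(n)$ or the choice of subgradients.

**Lemma 1**

There is a constant $C_1$ such that, whenever $r_n>0$ is sufficiently small,

$$\frac{\alpha}{ML}\,f_{i(n)}(W(n))^{1/M}\le s_n\le4Mr_n,\tag{8}$$

$$V(W(n+1))\le V(W(n))-\frac{2M-\alpha}{2\alpha}\,s_n^2\,\big(\ell(r_n)-C_1\big).\tag{9}$$

Proof: Drop the index $n$ and write $f=f_{i(n)}(W(n))$. If $f=0$, the weights do not move and there is nothing to prove. Otherwise, the Lipschitz property of $f_i^{1/M}$ gives

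$$\ell(f)\ge M\big(\ell(r)-\log L\big),\qquad \|\zeta\|\le MLf^{1-1/M}.\tag{10}$$

By (5) and (7),

$$f\,(\ell(f)-C)\le\|\zeta\|\,r\,(\ell(r)+C).$$

For small $r$, (10) gives $\ell(f)-C\ge\frac12(\ell(r)+C)>0$. Hence $\zeta\neq0$ and $s=\alpha f/\|\zeta\|\le2\alpha r$. Together with (10), this proves (8). In particular, the new point lies in $B$.

Let $h$ be the step. By (7),

$$w^Th\le-\frac{s^2}{\alpha}(\ell(f)-C).$$

By (8), $\ell(s)\le\ell(f)/M+\log(ML/\alpha)$. Substituting these into (6) shows that the change in $V$ is at most

$$-\frac{s^2}{2\alpha}\left[(2M-\alpha)\frac{\ell(f)}M-2C-2\alpha C-\alpha\log\frac{ML}{\alpha}\right].$$

The last three terms in brackets are bounded for $0<\alpha<2M$. Now (9) follows from (10) and $2M-\alpha\ge2M-\bar\alpha$. □

We next recover (4), up to a factor that tends to one as $r_0\to0$.

**Theorem 2**

There are $r_*>0$ and $C_2$ such that, if $0<r_0\le r_*$, then for all $n$,

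$$r_n^2+\frac{2M-\alpha}{\alpha}\sum_{k<n}s_k^2\le\left(1+\frac{C_2}{\log(1/r_0)}\right)r_0^2\le2r_0^2.\tag{11}$$

Proof: We use induction on $n$. Suppose that $r_k\le2r_0$ for $k<n$. Then (8) gives $r_n\le2(1+4M)r_0$. Thus $\ell(r_k)\ge\ell(r_0)-\log(2+8M)$ for all $k\le n$ with $r_k>0$. If some $r_k$ is zero, the weights remain at $W_0$ from then on.

Sum (9) over $k<n$ and apply (5) at both ends. For a constant $C'$ independent of $n$ and $r_0$, this gives

$$\big(\ell(r_0)-C'\big)\left(r_n^2+\frac{2M-\alpha}{\alpha}\sum_{k<n}s_k^2\right)\le\big(\ell(r_0)+C'\big)r_0^2.$$

If $\ell(r_*)\ge4C'$, we obtain (11) with $C_2=4C'$. In particular $r_n\le2r_0$, which completes the induction. □

The main local result follows.

**Theorem 3**

If $r_0$ is sufficiently small, the weights converge to a point $W_\infty$, and $J_i(W_\infty)\le J^*$ for every index $i$ that is used infinitely often. Moreover,

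$$\sum_{n=0}^\infty f_{i(n)}(W(n))^{2/M}\le\frac{2M^2L^2}{\alpha(2M-\alpha)}\,r_0^2.\tag{12}$$

In particular, $\limsup_{n\to\infty}J_{i(n)}(W(n))\le J^*$.

Proof: The case $r_0=0$ is trivial. Otherwise (12) follows from (8) and (11), so $f_{i(n)}(W(n))\to0$.

By (11), the sequence has a cluster point $Z$ within $2r_0$ of $W_0$. Let $I=\{i:f_i(Z)=0\}$. Choose a neighborhood $U$ of $Z$ on which the remaining $f_i$ are bounded below by a positive number. For all large $n$, the inclusion $W(n)\in U$ forces $i(n)\in I$. In particular, $I$ is not empty.

Since $r_0$ is small, $Z$ is a solution of order $M$ for the subfamily indexed by $I$. Apply Theorem 2 to this subfamily, with $Z$ in place of $W_0$. Take a large $m$ for which $W(m)$ is sufficiently close to $Z$. By induction, for every $n\ge m$,

$$\|W(n)-Z\|\le\sqrt2\,\|W(m)-Z\|,\qquad W(n)\in U,\qquad i(n)\in I.$$

Since $\|W(m)-Z\|$ can be made arbitrarily small, $W(n)\to Z$. Every index used infinitely often belongs to $I$. □

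For squared errors with $J^*=0$ and $0<\alpha<4$, (12) says that the errors themselves are summable. The smallest of the first $n$ errors is therefore $O(r_0^2/n)$, as in the smooth convex case.

Theorem 3 also applies to successive projections. Let $A_1,\dots,A_N$ be closed subanalytic sets with a common point $W_0$. Take $J_i=\operatorname{dist}(\cdot,A_i)$, which is tame, and $J^*=0$. If $W\notin A_i$ and $p$ is any nearest point of $A_i$, then $(W-p)/\|W-p\|\in\partial J_i(W)$. With this choice, (2) becomes $W\mapsto W+\alpha(p-W)$. Thus, for $0<\alpha<2$, relaxed projections started sufficiently near $W_0$ converge in any order, and the limit lies in every set used infinitely often.

We now turn to distant starting points, for a single error function.

**Theorem 4**

Let $N=1$. Suppose that $J$ is tame and $C^1$, that $J(W)\to\infty$ as $\|W\|\to\infty$, and that $\min J\le J^*$. Call a trajectory of (2) *successful* if it converges to a point where $J\le J^*$.

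(a) Suppose that all solutions have order $M$, and let $0<\bar\alpha<2M$. There is $\eta>0$ such that, for $0<\alpha\le\bar\alpha$, every trajectory that ever enters $\{J<J^*+\eta\}$ is successful.

(b) The following are equivalent:

- $\nabla J(W)\ne0$ whenever $J(W)>J^*$.
- For each bounded set there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, every trajectory starting in that set is successful.

(c) Suppose that the conditions in (b) hold. If (3) holds outside some bounded set, for some global minimizer $W_0$ and some degree $M'>0$, then one $\alpha_0$ serves all starting points in $\mathbf R^d$.

Proof: (a) Theorem 3 gives an open ball about each solution from which all trajectories are successful. The union of these balls contains $\{J\le J^*\}$. Since the sublevel sets are compact, it contains $\{J<J^*+\eta\}$ for some $\eta>0$.

(b) A trajectory starting at a critical point above $J^*$ is not successful. Conversely, suppose that there is no such point. Take $\eta$ from (a) with $M=\bar\alpha=1$, and choose $R$ so that $J\le R$ on the given bounded set.

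On the compact set $\{J^*+\eta\le J\le R\}$, the gradient is bounded away from zero, so the steps have length $O(\alpha)$. By uniform continuity of $\nabla J$ on bounded sets, a step from this set satisfies

$$J(W(n+1))=J(W(n))-\alpha\big(J(W(n))-J^*\big)+o(\alpha),$$

uniformly as $\alpha\to0$. For small $\alpha$, each such step lowers $J$ by at least $\alpha\eta/2$. The trajectory therefore enters $\{J<J^*+\eta\}$, and (a) applies.

(c) Choose $R\ge J^*+1$ so that (3) holds on $\{J>R\}$. Take $\alpha_0<2M'$ as in (b) for the set $\{J\le R\}$. As long as $J(W(n))>R$, inequality (4) holds with $M'$ in place of $M$. During that time the weights stay bounded, so the step lengths are bounded below. By (4), there can be only finitely many such steps. The trajectory thus enters $\{J\le R\}$ and is successful. □

## 4. Examples Regarding the Hypotheses

In all of these examples, $J^*=0$. First consider $W=(x,y)$ and

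$$J=\tfrac12(y-x^2)^2+\tfrac12x^6.\tag{13}$$

The origin is the only critical point. Along $y=\frac32x^2$,

$$W^T\nabla J=-\tfrac14x^4+3x^6,$$

which is negative for small $x\ne0$. Thus (3) fails for every $M>0$ in every neighborhood of the origin. Along $y=x^2$ the growth is of sixth order, so the growth conditions in [6–10] fail as well.

Nor is (2) a descent method here. At $y=x^2+x^5$ the step is $-\frac{\alpha x}{20}(3,1)+o(x)$, and it raises $J$ from order $x^6$ to order $x^2$. Nevertheless, Theorem 3 gives local convergence for every $0<\alpha<4$. Theorem 4 gives convergence from any bounded set for small $\alpha$.

The bound $\alpha<2M$ is sharp. For $J=|W|^M$ on the line, with rational $M\ge1$, the choice $\alpha=2M$ sends $W$ to $-W$.

Tameness cannot be replaced by smoothness. On the line, let

$$J(W)=\exp\big(-q(W^{-2})\big),\qquad J(0)=0,\qquad q(t)=t+\sin t+\arctan t.$$

Every positive power of $J$ is $C^\infty$, and zero is the only critical point. With $t=W^{-2}$, we have $WJ'/J=2tq'(t)$. This has lower limit zero and upper limit infinity as $W\to0$. For every $\alpha>0$, it therefore equals $\alpha/2$ at points arbitrarily close to zero. From such a point, the trajectory alternates between $W$ and $-W$.

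Finally, the family of errors must be finite. For $\xi\in[-1,1]$, let

$$J_\xi=\tfrac12(W^2-\xi W)^2.$$

All these functions vanish at zero. For $0<\alpha<4$ and small $W\ne0$, the choice $\xi=(8-\alpha)W/(4-\alpha)$ sends $W$ to $-W$. There are again cycles arbitrarily close to the solution.

## 5. Conclusion

For finitely many tame error functions, every common solution is stable under the ANC update, and all nearby trajectories converge. The learning rate constant may be chosen anywhere in $(0,2)$, or in $(0,4)$ for squared errors with target zero, without knowledge of the network. For a single coercive $C^1$ tame error and small learning rates, the absence of critical points above the target is the exact condition for convergence from bounded sets.

The proofs do not estimate the radius of attraction or the threshold $\alpha_0$. Where (3) does hold everywhere, Hyland's theorem still supplies the explicit global range $\alpha<2M$. Theorem 4(a) shows that a trajectory is captured once its error is close enough to the target. It does not settle the conjecture in [1] that trajectories escape from high-lying local minima.

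## Appendix A

### Geometric Lemmas

In the appendices, $|\cdot|$ is the Euclidean norm. The letter $C$ denotes constants that may change from line to line but do not depend on the points considered. We use four published results.

**(F1) Lipschitz stratification** [17, Section 1]. A compact subanalytic set has a finite stratification into connected subanalytic smooth manifolds, such that each of finitely many prescribed subanalytic subsets is a union of strata. The union $\Sigma^j$ of the strata of dimension at most $j$ is closed. If one prescribed subset is a point, the stratification can be chosen with the following property. For $j\ge1$ and compact $Z$ with $\Sigma^{j-1}\subset Z\subset\Sigma^j$, every Lipschitz vector field on $Z$ tangent to the strata extends to such a field on $\Sigma^j$. The Lipschitz constant grows by at most a fixed factor.

(It suffices to know this for compact prescribed subsets, since every bounded subanalytic set is a Boolean combination of compact ones.)

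**(F2) Short arcs** [20]. A bounded subanalytic set has a finite partition into subanalytic pieces such that any two points $x,y$ of a piece are joined in that piece by an arc of length at most $C|x-y|$.

**(F3) Resolution** [18, Theorem 0.1 and Corollary 4.9]. A compact subanalytic set is the image of a compact analytic manifold under an analytic map $\sigma$. Given finitely many analytic functions $\phi$ on the ambient space, $\sigma$ can be chosen so that, in suitable local coordinates about each point, every $\phi\circ\sigma$ is either identically zero or a monomial times a nonvanishing analytic function.

**(F4) Projection formula** [21]. If $f$ is tame, a closed ball has a finite partition into subanalytic $C^1$ manifolds $S$ on which $f$ is $C^1$, such that $\zeta^Te=d(f|_S)(x)e$ for all $x\in S$, $e\in T_xS$ and $\zeta\in\partial f(x)$.

Let $X\subset\mathbf R^D$ be compact and subanalytic. Prescribe finitely many subanalytic subsets, one of which is a single point $o$.

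We shall partition $X$ into manifolds, called *sheets*. Write $T_x$ for the tangent space to the sheet through $x$, and $P_x$ for the orthogonal projection onto it. Let $X^j$ be the union of the sheets of dimension at most $j$. On a sheet of dimension $j\ge1$, put

$$\rho(x)=\operatorname{dist}(x,X^{j-1}).$$

A *tangent field* is a Lipschitz map $v:X\to\mathbf R^D$ with $v(x)\in T_x$ for all $x$.

**Lemma A1**

There is a finite partition of $X$ into connected subanalytic smooth sheets such that the prescribed subsets are unions of sheets, each $X^j$ is closed, and each sheet of dimension $j$ is closed in $X^j\setminus X^{j-1}$. Moreover, for $x$ in a sheet $S$ of positive dimension:

(i) Each $e\in T_x$ is the value at $x$ of a tangent field with Lipschitz constant at most $C|e|/\rho(x)$.

(ii) For $x'\in S$, we have $|(I-P_x)(x'-x)|\le C|x'-x|^2/\rho(x)$.

Proof: Start with $X^D=X$ and descend in $j$. Partition $X^j$ by (F2). Then stratify $X^j$ by (F1), prescribing these pieces together with the currently prescribed subsets. The strata of dimension $j$, if any, become sheets. The remaining strata form $X^{j-1}$ and become the prescribed subsets for the next stage.

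At stage $j$, every sheet of dimension at most $j$ lies in a stratum. A field tangent to the sheets is therefore tangent to those strata.

For (i), let $j=\dim S$. Set $v=0$ on $X^{j-1}$ and $v(x)=e$. This field has Lipschitz constant $|e|/\rho(x)$. Extend it to $X^j,X^{j+1},\dots,X$ in turn, using (F1) for the stratification of each stage.

For (ii), observe from (i) that

$$\|(I-P_y)P_x\|\le C|x-y|/\rho(x),\qquad y\in S.$$

Since $T_x$ and $T_y$ have equal dimension, $\|(I-P_x)P_y\|$ obeys the same bound. The sheet $S$ lies in one piece from (F2), so an arc in $X^j$ of length at most $C|x-x'|$ joins $x$ to $x'$. If its length is less than $\rho(x)$, the arc avoids $X^{j-1}$ and stays in $S$. Integrating $I-P_x$ applied to its velocity gives (ii). Otherwise $|x-x'|\ge\rho(x)/C$, and (ii) is immediate. □

For $e\in T_x$, define

$$[e]_x=\inf\{\operatorname{Lip}(v):v\text{ is a tangent field with }v(x)=e\}.$$

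Tangent fields vanish at $o$, so this is a norm on $T_x$. On sheets of positive dimension, Lemma A1(i) gives

$$[e]_x\le C|e|/\rho(x).\tag{A.1}$$

Put $\gamma(u)=u\,\ell(|u|)$ for $u\in\mathbf R^D$.

**Lemma A2**

For each $k$ there is a constant $C$ such that any points $x_1,\dots,x_k\in X$ admit vectors $a_i\in T_{x_i}$ with

$$|a_i-a_j-\gamma(x_i-x_j)|\le C|x_i-x_j|\qquad\text{for all }i,j.\tag{A.2}$$

Proof: There are finitely many products of $k$ sheets, so we may fix one, $\Pi$, containing $(x_1,\dots,x_k)$. Apply (F3) to the closure of $\Pi$, taking as functions $\phi$ all coordinates of all differences $x_i-x_j$. Cover the source manifold by finitely many compact subsets of the charts in (F3).

In such a chart, with coordinates $u_m$, consider the vector field

$$\Xi=\sum_m u_m\,\ell(|u_m|)\,\frac{\partial}{\partial u_m}.$$

If $\psi=\phi\circ\sigma=u^\beta U(u)$ with $U$ nonvanishing, then

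$$\Xi\psi=\psi\,\ell(|\psi|)+\psi\left(\log|U|+\frac{\Xi U}{U}\right).$$

At a zero of $\psi$, both sides vanish. The expression in parentheses is bounded, so

$$|\Xi\psi-\psi\,\ell(|\psi|)|\le C|\psi|.\tag{A.3}$$

This also holds when $\psi$ is identically zero.

Choose a preimage of $(x_1,\dots,x_k)$ and set $(a_1,\dots,a_k)=d\sigma(\Xi)$ there. The manifold $\Pi$ is open in its closure, so $\sigma$ maps a neighborhood of this preimage into $\Pi$. Hence $a_i\in T_{x_i}$.

Let $z=x_i-x_j$. By (A.3), the $m$th coordinate of $a_i-a_j$ differs from $z_m\ell(|z_m|)$ by at most $C|z_m|$. Finally, $|z_m|\log(|z|/|z_m|)\le|z|$. This proves (A.2). □

The vectors in Lemma A2 depend on the whole configuration. The next lemma controls that dependence in the norms $[\cdot]_x$.

**Lemma A3**

There are vectors $a(x)\in T_x$, for $x\in X$, and a constant $C$ with the following property. If $x,y\in X$ and $b\in T_y$ satisfies $[b-a(y)]_y\le K$, then some $b'\in T_x$ satisfies

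$$[b'-a(x)]_x\le K+C,\qquad |b+\gamma(x-y)-b'|\le(K+C)|x-y|.\tag{A.4}$$

Proof: For each $x$, fix a chain $x=x_0,x_1,\dots,x_m$ as follows. If $x_i$ lies on a sheet of dimension $j\ge1$, let $x_{i+1}$ be a nearest point of $X^{j-1}$. Stop on reaching $X^0$. The chain has at most $D+1$ points. Apply Lemma A2 to it, obtaining $a_0,\dots,a_m$, and set $a(x)=a_0$.

Suppose that tangent vectors $a_0',\dots,a_m'$ also satisfy (A.2) on this chain, with the constant for $k=2D+2$. We claim that

$$[a_0'-a(x)]_x\le C.\tag{A.5}$$

The differences $e_i=a_i'-a_i$ satisfy $e_m=0$ and $|e_i-e_{i+1}|\le C\rho(x_i)$. If $v$ is a tangent field with $v(x_{i+1})=e_{i+1}$, then

$$|e_i-v(x_i)|\le(C+\operatorname{Lip}(v))\,\rho(x_i).$$

By (A.1), it follows that $[e_i]_{x_i}\le C(1+[e_{i+1}]_{x_{i+1}})$. At most $D$ applications of this bound prove (A.5).

Now apply Lemma A2 to the chains of $x$ and $y$ together. By (A.5), we obtain $\hat a\in T_x$ and $\hat b\in T_y$ with

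$$[\hat a-a(x)]_x\le C,\qquad[\hat b-a(y)]_y\le C,\qquad|\hat a-\hat b-\gamma(x-y)|\le C|x-y|.$$

Choose a tangent field $v$ with $v(y)=b-\hat b$ and $\operatorname{Lip}(v)\le K+C$. Then $b'=\hat a+v(x)$ satisfies (A.4). □

## Appendix B

### Proof of Theorem 1

Define

$$G(u)=\tfrac12|u|^2\ell(|u|)+\tfrac14|u|^2.$$

Then $\nabla G=\gamma$, and for $u\ne0$,

$$\nabla^2G(u)=\ell(|u|)I-\frac{uu^T}{|u|^2}.$$

We need the following bounds on the Taylor remainder $R(u,h)=G(u+h)-G(u)-\gamma(u)^Th$:

$$G(h)-|h|^2-|u||h|\le R(u,h)\le G(h)+2|h|^2.\tag{B.1}$$

To prove them, write

$$R(u,h)=\int_0^1(1-t)\,h^T\nabla^2G(u+th)\,h\,dt.$$

This is valid even if the segment meets zero, because the singularity is integrable. The lower bound follows from $|u+th|\le|u|+|h|$ and $\log(1+|u|/|h|)\le|u|/|h|$. For the upper bound, let $t_0$ minimize $|u+th|$ on $[0,1]$. Then $|u+th|\ge|t-t_0||h|$, and $\int_0^1\ell(|t-t_0|)\,dt\le2$.

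**Step 1: Construction on $X$.** In the setting of Appendix A, we construct $V:X\to\mathbf R$, vectors $w(x)\in T_x$ and a constant $K$ such that, for all $x,x'\in X$,

$$[w(x)-a(x)]_x\le K,\tag{B.2}$$

$$V(x')\le V(x)+w(x)^T(x'-x)+G(x'-x)+K|x'-x|^2.\tag{B.3}$$

On the finite set $X^0$, take $V=0$, $w=0$ and $K$ sufficiently large. Add the remaining sheets one at a time, in order of nondecreasing dimension.

Suppose that (B.2) and (B.3) hold on the union $Y$ of the sheets already treated. This set is compact. Let $S$ be the next sheet. Constants $C$ may now depend on the current $K$. For $y\in Y$, define

$$Q_y(x)=V(y)+w(y)^T(x-y)+G(x-y)+(K+1)|x-y|^2,$$

and for $x\in S$ put

$$V(x)=\inf_{y\in Y}Q_y(x).\tag{B.4}$$

By (B.3), formula (B.4) also holds for $x\in Y$.

We first show that the infimum is finite and is determined by nearby points. Fix $x\in S$ and a nearest point $z\in Y$. Put $h=x-z$ and $\delta=|h|$. Then $0<\delta\le\rho(x)$. Also $h\perp T_z$, because the whole sheet through $z$ lies in $Y$. Consequently,

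$$Q_z(x)=V(z)+G(h)+(K+1)\delta^2.$$

For $y\in Y$, put $u=z-y$. Applying (B.3) from $y$ to $z$ gives

$$Q_y(x)-Q_z(x)\ge\big(w(y)+\gamma(u)\big)^Th+R(u,h)-G(h)+|u|^2+2(K+1)u^Th.$$

By Lemma A3, the vector $w(y)+\gamma(u)$ lies within $C|u|$ of $T_z$. Using $h\perp T_z$ and (B.1), we obtain

$$Q_y(x)-Q_z(x)\ge|u|^2-C|u|\delta-\delta^2.$$

Hence the infimum in (B.4) is finite, and there is a minimizing sequence $y_k$ with $|x-y_k|\le C\delta$.

Next we define $w(x)$. Set

$$p_k=\nabla Q_{y_k}(x)=w(y_k)+\gamma(x-y_k)+2(K+1)(x-y_k).$$

Lemma A3 gives $b_k\in T_x$ with $[b_k-a(x)]_x\le C$ and $|p_k-b_k|\le C\delta$. Along a subsequence, $p_k\to p$ and $b_k\to b\in T_x$. Define $w(x)=P_xp$. Then

$$|p-w(x)|\le C\delta,\qquad|w(x)-b|\le C\delta.$$

By (A.1) and $\delta\le\rho(x)$, the second bound gives (B.2) at $x$, with a larger constant.

It remains to check (B.3) on $Y\cup S$. For a base point in $Y$, it follows from (B.4), with constant $K+1$. For the base point $x\in S$ and any $x'\in Y\cup S$, (B.1) gives

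$$V(x')\le Q_{y_k}(x')\le Q_{y_k}(x)+p_k^T(x'-x)+G(x'-x)+(K+3)|x'-x|^2.$$

In the limit, this is (B.3) with $p$ in place of $w(x)$. Replacing $p$ by $w(x)$ costs at most

$$C\delta\,|(I-P_x)(x'-x)|.$$

If $x'\in Y$, this is at most $C|x'-x|^2$, since $\delta\le|x'-x|$. If $x'\in S$, the same bound follows from Lemma A1(ii) and $\delta\le\rho(x)$.

Thus (B.2) and (B.3) hold on $Y\cup S$ with a larger $K$. There are finitely many sheets, so the construction ends with a finite $K$.

**Step 2: Choice of $X$.** Take

$$X=(B\times\{0\})\cup\bigcup_{i=1}^N\operatorname{graph}(f_i|_B)\subset\mathbf R^{d+1},\qquad o=(W_0,0).$$

Identify $B$ with $B\times\{0\}$. Prescribe the point $o$, the set $B$, the $N$ graphs, and the pieces of the partitions (F4) for all the $f_i$. Restrict $V$ and $w$ to $B$, where the last coordinate of $w$ is zero. Since $o\in X^0$, we have $V(o)=0$ and $w(o)=0$. Inequality (6) follows from (B.3).

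**Step 3: Proof of (5).** Let $u=W-W_0$ and $r=|u|$. Apply Lemma A3 with $y=W$, $b=w(W)$ and $x=o$. Since $T_o=\{0\}$, it gives

$$|w(W)-\gamma(u)|\le Cr.$$

This is the second part of (5). Applying (B.3) in both directions between $o$ and $W$ gives

$$w(W)^Tu-G(u)-Kr^2\le V(W)\le G(u)+Kr^2.$$

Since $w(W)^Tu=r^2\ell(r)+O(r^2)$, the first part of (5) follows.

**Step 4: Proof of (7).** Let $f=f_i(W)>0$ and $\zeta\in\partial f_i(W)$. Apply Lemma A3 with $y=(W,0)$, $b=(w(W),0)$ and $x=(W,f)$. We obtain a vector $(b_1,b_2)\in\mathbf R^d\times\mathbf R$, tangent to a sheet contained in the graph of $f_i$, with

$$|b_1-w(W)|\le Cf,\qquad|b_2-f\,\ell(f)|\le Cf.\tag{B.5}$$

This vector is the velocity of a curve in the graph. Since $f_i$ is locally Lipschitz,

$$f_i(W+tb_1)=f+tb_2+o(t).$$

The vector $w(W)$ is tangent to the piece of the partition (F4) through $W$, so similarly

$$f_i(W+tw(W))=f+t\,\zeta^Tw(W)+o(t).$$

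Subtracting these expansions and using the Lipschitz property once more gives

$$|\zeta^Tw(W)-b_2|\le C|w(W)-b_1|.$$

Together with (B.5), this proves (7). □
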